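# A short proof of a corrected multiplier rule in set-valued optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Khan and Raciti for local proper minimisers, with convex and everywhere defined lower Dini derivatives, is obtained by separating one point from one convex set. Examples show that the printed rule needs two corrections: the sign conditions must be amended for constraint sets that are not cones, and in incomplete spaces the multiplier of the equality constraint may have to be discontinuous. This multiplier can be taken continuous whenever the original argument applies, and it is always continuous in Banach spaces.

## 1. Introduction

Throughout, $X,Y,W$ and $Z_i$, $i\in I:=\{1,\dots,n\}$, are real normed spaces. We are given a pointed convex cone $C\ne\{0\}$ in $Y$, convex sets $C_i\subset Z_i$ with interior points, a set $Q\subset X$, a point $h\in W$, and maps $F:X\rightrightarrows Y$, $G_i:X\rightrightarrows Z_i$ and $H:X\rightrightarrows W$. The problem under study is

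$$(P_n)\qquad \text{minimise } F(x)\ \text{ over }\ S:=\{x\in Q\mid h\in H(x),\ G_i(x)\cap(-C_i)\neq\emptyset\ \ \forall i\in I\}.$$

A point $(\bar x,\bar y)$ of the graph of $F$ is a *local proper minimiser* if

$$(F(S\cap U)-\bar y)\cap(-K\setminus\{0\})=\emptyset \tag{1}$$

for some neighbourhood $U$ of $\bar x$ and some pointed closed convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$. Note that $\operatorname{int}K$ is nonempty and does not contain $0$.

Khan and Raciti [7, Theorem 3.1] gave a multiplier rule for such points. Their proof uses five lemmas and three cases. It pulls the constraints back to cones in $X$, separates these by the Dubovitskii–Milyutin lemma [2], and then recovers the multipliers by $n+1$ applications of a Farkas-type lemma. For later developments of this method see [6] and the monograph [8]. We have not been able to compare those two texts in detail, and the proof in [7] is the only proof of this particular rule known to us.

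The purpose of this note is to obtain all the multipliers at once, as the components of one separating functional. No tangent cone calculus, Dubovitskii–Milyutin lemma or Farkas-type lemma is needed.

The ingredients are familiar. Separation in a product of image spaces is used by Corley [1] and by Götz and Jahn [5]. Repeating the variable $x$ is the usual diagonal device for separating several sets. Lemma 3.1 below condenses the sequence arguments of [7, Lemmas 3.1–3.4]. The simplification comes from observing that, because the derivatives are everywhere defined, a single convex set containing all the data has a core point.

The rule is false exactly as printed in [7], so we prove it under the same hypotheses with two changes to the conclusion.

* The printed conditions $u_i\in C_i^*$ and $u_i(C_i-\bar z_i)\ge0$ become $u_i(C_i+\bar z_i)\ge 0$, which is what the argument of [7] derives. When $C_i$ is a cone, the printed conditions follow.
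* The multiplier $v$ of the equality constraint is linear, but need not be continuous. The argument of [7] applies the Dubovitskii–Milyutin lemma without checking that the cones involved are open. We obtain a continuous $v$ in every case where that argument is valid, and in all Banach spaces.

In particular, for Banach spaces and cones $C_i$ the printed statement is proved unchanged.

Section 2 fixes the notation. Section 3 contains the rule and its proof, followed by the supplement on Banach spaces. Section 4 shows that neither change can be avoided.

## 2. Preliminaries

A *cone* is a nonempty set stable under multiplication by positive scalars. The topological dual of a normed space $Z$ is $Z^*$. For the sets $C$, $C_i$, $L$ and $M$, a star denotes the set of continuous linear functionals that are nonnegative on the set. For $R:X\rightrightarrows Z$ and $A\subset Z$ we put $R[A]^-:=\{x\mid R(x)\cap A\ne\emptyset\}$.

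**Definition 2.1.** Let $A\subset Z$ and $\bar z\in Z$. A vector $z$ lies in the *contingent cone* $T(A,\bar z)$ if $\bar z+\lambda_kz_k\in A$ for some sequences $\lambda_k\downarrow0$ and $z_k\to z$. It lies in the *interiorly contingent cone* $IT(A,\bar z)$ if, for all such sequences, $\bar z+\lambda_kz_k\in A$ for large $k$.

**Definition 2.2** ([10], [7]). Let $\bar z\in R(\bar x)$. The *lower Dini derivative* of $R$ is defined as follows: $z\in D_lR(\bar x,\bar z)(x)$ if, whenever $\lambda_k\downarrow 0$ and $x_k\to x$, there are $z_k\to z$ with
$$\bar z+\lambda_kz_k\in R(\bar x+\lambda_kx_k)\quad\text{for large }k.$$
The map $R$ is *regular* at $(\bar x,\bar z)$ if this derivative has a convex graph and a nonempty value at every $x\in X$.

Rescaling $(\lambda_k)$ shows that the graph of the derivative of a regular map is a convex cone.

A point $a$ is a *core point* of a subset $A$ of a real vector space $V$ if, for each $w\in V$, we have $a+\lambda w\in A$ for all small $\lambda>0$. Our tool is the basic separation theorem.

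**Lemma 2.1** ([3, Theorem V.1.12]). *If a convex set $A\subset V$ has a core point and $0\notin A$, then some nonzero linear functional on $V$ is nonnegative on $A$.*

We also use the elementary fact that a linear functional bounded on one side on a nonempty open set is continuous.

## 3. A multiplier rule

To treat the objective and the constraints alike, put $Z_0:=Y$, $G_0:=F$ and $\bar z_0:=\bar y$. The index $j$ runs over $\{0,\dots,n\}$ and $i$ runs over $I$. Given $K$ as in (1) and points $\bar z_i\in G_i(\bar x)$, write
$$D_j:=D_lG_j(\bar x,\bar z_j),\qquad \Psi_0:=D_0[-\operatorname{int}K]^-,\qquad \Psi_i:=D_i[IT(-C_i,\bar z_i)]^-.$$
The sets $\Psi_j$ are those used in [7]. Here they enter only the statement about continuity.

**Theorem 3.1.** *Let $(\bar x,\bar y)$ be a local proper minimiser of $(P_n)$ and let $\bar z_i\in G_i(\bar x)\cap(-C_i)$. Suppose that $F$ is regular at $(\bar x,\bar y)$ and each $G_i$ is regular at $(\bar x,\bar z_i)$. Let $L\subset IT(Q,\bar x)$ be an open convex cone and $M\subset T(H[h]^-,\bar x)$ a closed convex cone.*

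*Then there are $s\in L^*$, $t\in C^*$, $u_i\in Z_i^*$ and a linear functional $v$ on $X$ that is nonnegative on $M$, not all zero, such that $u_i(C_i+\bar z_i)\ge0$ and*

$$t(y)+\sum_{i\in I}u_i(z_i)\ \ge\ s(x)+v(x)\qquad\text{for all }x\in X,\ y\in D_0(x),\ z_i\in D_i(x). \tag{2}$$

*If $C_i$ is a cone, then $u_i\in C_i^*$ and $u_i(\bar z_i)=0$. The multipliers can be chosen with $v$ continuous, that is, with $v\in M^*$, in each of these cases:*

*(a) $M$ has an interior point;*

*(b) every $\Psi_j$ has an interior point;*

*(c) some $\Psi_j$ is empty.*

**Remark 3.1.** The argument of [7] needs either that some $\Psi_j$ is empty, or that all but at most one of $L,M,\Psi_0,\dots,\Psi_n$ are open. Each of these situations falls under (a), (b) or (c).

For the proof, set $O_0:=\operatorname{int}K$ and $O_i:=\operatorname{int}C_i+\bar z_i$. In $V:=X\times X\times Z_0\times\dots\times Z_n$ consider
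$$P:=\{(-x,-x,z_0,\dots,z_n)\mid x\in X,\ z_j\in D_j(x)\},\qquad B:=M\times L\times O_0\times\dots\times O_n .$$
The set $B$ is nonempty and convex, and $P$ is a convex cone by regularity.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, $0\notin P+B$.*

*Proof.* Otherwise there are $x\in M\cap L$ and $z_j\in D_j(x)\cap(-O_j)$. Since $x\in M$, there are $\lambda_k\downarrow0$ and $x_k\to x$ such that $\xi_k:=\bar x+\lambda_kx_k$ satisfies $h\in H(\xi_k)$. Since $x\in L$, we have $\xi_k\in Q\cap U$ for large $k$. Definition 2.2, applied to these same sequences, gives $z_{jk}\to z_j$ with
$$\bar z_j+\lambda_kz_{jk}\in G_j(\xi_k)\quad\text{for large }k.$$

Fix $k$ so large that, in addition, $\lambda_k\le1$ and $z_{jk}\in-O_j$ for all $j$. The convex set $-C_i$ contains $\bar z_i$ and $\bar z_i+z_{ik}$, so it contains $\bar z_i+\lambda_kz_{ik}$. Hence $\xi_k\in S\cap U$. But $\lambda_kz_{0k}$ lies in both $F(\xi_k)-\bar y$ and $-\operatorname{int}K$, contradicting (1). ∎

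*Proof of Theorem 3.1.* Choose $b\in B$ with first coordinate $0$. Given $w\in V$, there is $p\in P$ with the same first coordinate as $w$, because the $D_j$ have nonempty values. All factors of $B$ after the first are open, so
$$b+\lambda w=\lambda p+\bigl(b+\lambda(w-p)\bigr)\in P+B\quad\text{for small }\lambda>0 .$$
Thus $b$ is a core point of $P+B$. By Lemmas 2.1 and 3.1, some nonzero linear functional
$$f=(v,s,t,u_1,\dots,u_n)$$
is nonnegative on $P+B$. In $f(\lambda p+b')\ge0$, where $p\in P$ and $b'\in B$, let $\lambda\to\infty$ and $\lambda\to0$. This shows that $f\ge0$ on $P$ and $f\ge0$ on $B$.

The first of these inequalities is (2). The second makes $(s,t,u_1,\dots,u_n)$ nonnegative on the open set $L\times O_0\times\dots\times O_n$, hence continuous. Therefore $f\ge0$ on
$$M\times\operatorname{cl}L\times K\times(C_1+\bar z_1)\times\dots\times(C_n+\bar z_n).$$
Every factor contains $0$, so each component of $f$ is nonnegative on its own factor. These are the required sign conditions.

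If $C_i$ is a cone, scaling $c\in C_i$ in $u_i(c+\bar z_i)\ge0$ gives $u_i\in C_i^*$ and $u_i(\bar z_i)\ge0$. Since $-\bar z_i\in C_i$, it follows that $u_i(\bar z_i)=0$.

This proves the rule, and only the continuity of $v$ remains. Write $u_0:=t$.

(a) Here $v$ is nonnegative on a nonempty open set.

(b) By the sign conditions, each $x\in\Psi_j$ admits $z\in D_j(x)$ with $u_j(z)\le0$. Fix $a_j\in\operatorname{int}\Psi_j$ and $w_j\in D_j(-a_j)$. For $x$ near $0$, choose $z_j\in D_j(a_j+x)$ with $u_j(z_j)\le0$. Then $z_j+w_j\in D_j(x)$, and (2) gives $(s+v)(x)\le\sum_ju_j(w_j)$. So $s+v$ is continuous, and hence so is $v$.

(c) The convexity step in Lemma 3.1 shows that $-O_i\subset IT(-C_i,\bar z_i)$. So if $\Psi_j=\emptyset$, the open convex set $D_j(X)+O_j$ misses $0$. Using this set in place of $P+B$ gives a continuous $u_j\ne0$ that is nonnegative on $D_j(X)$ and on $\operatorname{cl}O_j$. Take all the other multipliers to be zero. ∎

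In complete spaces none of (a)–(c) has to be checked. The following supplement has no counterpart in the argument of [7].

**Theorem 3.2.** *If, in Theorem 3.1, the spaces $X,Y,Z_1,\dots,Z_n$ are Banach spaces, then $v$ is continuous.*

We use Zabreiko's lemma ([12]; see [9, Lemma 1.6.3]): *a seminorm $q$ on a Banach space is continuous if $q(\sum x_k)\le\sum q(x_k)$ for every convergent series $\sum x_k$.* The second step below is the conical case of a theorem of Fremlin and Talagrand [4] on convex $G_\delta$ sets, and we include its proof.

*Proof.* Fix $j$ and let $\Gamma$ be the graph of $D_j$.

First, $\Gamma$ is a $G_\delta$ set. Put
$$\varphi_\lambda(x,z):=\operatorname{dist}\bigl(z,\ (G_j(\bar x+\lambda x)-\bar z_j)/\lambda\bigr).$$
Since $\varphi_\lambda(x,z')\le\varphi_\lambda(x,z)+\|z-z'\|$, Definition 2.2 says that $a\in\Gamma$ exactly when $\varphi_\lambda(a')\to0$ as $\lambda\downarrow0$ and $a'\to a$. Hence
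$$\Gamma=\bigcap_{m\ge1}\ \bigcup_{\delta>0}\operatorname{int}\{a\mid \varphi_\lambda(a)<1/m\ \text{ for all }\lambda\in(0,\delta)\}.$$

Second, if $a_k\in\Gamma$ and $\sum\|a_k\|<\infty$, then $\sum a_k\in\Gamma$. The map $\sigma(\tau):=\sum\tau_ka_k$ is continuous on $\{0,1\}^{\mathbb N}$. The $G_\delta$ set $\sigma^{-1}(\Gamma)$ is dense, since it contains every nonzero $\tau$ of finite support. By Baire's theorem it meets its image under the homeomorphism $\tau\mapsto1-\tau$. For $\tau$ in the intersection, $\sum a_k=\sigma(\tau)+\sigma(1-\tau)\in\Gamma$.

Finally, $\rho_j(x):=\|x\|+\operatorname{dist}(0,D_j(x))$ is finite and sublinear. Suppose that $x=\sum_{k\ge1} x_k$ and $\sum\rho_j(x_k)<\infty$. Given $\varepsilon>0$, choose $z_k\in D_j(x_k)$ with $\|x_k\|+\|z_k\|\le\rho_j(x_k)+2^{-k}\varepsilon$. The second step gives $\sum z_k\in D_j(x)$, so $\rho_j(x)\le\sum\rho_j(x_k)+\varepsilon$. By Zabreiko's lemma the seminorm $\rho_j(x)+\rho_j(-x)$ is continuous. Since (2) gives $(s+v)(x)\le\sum_j\|u_j\|\rho_j(x)$, the functional $v$ is continuous. ∎

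## 4. Concluding remarks

Two examples show that the changes made to the statement of [7] are necessary. Both satisfy all the hypotheses of Theorem 3.1, with $n=1$.

**Example 4.1** (the sign conditions). Let all the spaces be $\mathbb R$, and take
$$C=\mathbb R_+,\quad C_1=[-1,2],\quad Q=L=M=\mathbb R,\quad F(x)=\{-x\},\quad G_1(x)=\{x\},\quad H(x)=\{h\}.$$
Then $S=[-2,1]$, and $(1,-1)$ is a proper minimiser with $\bar z_1=1$. Necessarily $s=v=0$, so (2) forces $u_1=t>0$ for multipliers that are not all zero. Thus $u_1$ takes both signs on $C_1$ and on $C_1-\bar z_1=[-2,1]$, and both printed conditions fail.

**Example 4.2** (the continuity of $v$). Let $X$ be an infinite-dimensional Banach space and $\ell$ a discontinuous linear functional on it. Then $\ell$ takes every real value on every ball of positive radius. Let $Y$ be the same vector space with the norm $\|y\|+|\ell(y)|$, and put
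$$C=\{y\mid\ell(y)\ge2\|y\|\},\qquad K=\{y\mid \ell(y)\ge\|y\|\},\qquad F(x)=\{y\mid\|y-x\|\le\|x\|^2\}.$$
Take $Q=L=W=X$, $H(x)=\{x\}$, $h=0$ and $M=\{0\}$. Take also $Z_1=\mathbb R$, $C_1=\mathbb R_+$ and $G_1(x)=\{-1\}$. Since $S=\{0\}$ and $F(0)=\{0\}$, the point $(0,0)$ is a proper minimiser. Clearly $D_1(x)=\{0\}$.

We claim that $D_0(x)=\{x\}$, so that $F$ is regular. Let $\lambda_k\downarrow0$ and $x_k\to x$ in $X$. The inclusion $\lambda_ky_k\in F(\lambda_kx_k)$ means
$$\|y_k-x_k\|\le\lambda_k\|x_k\|^2 ,$$
so $x$ is the only possible limit of $(y_k)$. For large $k$ we can satisfy this inequality with $\ell(y_k)=\ell(x)$, because either the radius is positive or $x_k=x=0$. Then $y_k\to x$ in $Y$, which proves the claim.

Now $L=X$ gives $s=0$, complementary slackness gives $u_1=0$, and (2) gives $t=v$. Hence $v\ge0$ on $C$, which is dense in $X$. If $v$ were continuous on $X$, all the multipliers would vanish.

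In this example $\Psi_0=\{x\mid\ell(x)<-\|x\|\}$ and $M$ are both nonempty with empty interior in $X$, so the Dubovitskii–Milyutin lemma does not apply. Related failures of convex calculus in incomplete spaces are described by Wachsmuth [11].
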